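# Distributed Linearly Separable Computation under Cyclic Assignment with Sequential Random Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed linearly separable computation, a master recovers $K_c$ linear combinations of $K$ messages from any $N_r$ of $N$ workers. Under the cyclic assignment, coding the combinations jointly by interference alignment is cheaper than coding them separately, but it uses all coefficients at once. We ask how much of this gain survives when each combination must be answered before the next is announced, and the master keeps its earlier downloads. The coefficients are uniformly random over a large field, and the workers receive no feedback.

Let $K=N$, let each worker hold $N-N_r+m$ datasets, and write the optimal cost as $N_r(1-\sigma)$ with $N_r\to\infty$. For $m\ge2$ and demands known in advance, $\sigma=1/(1+\kappa)$, where $\kappa=K_c/(m-1)$. For sequential demands we prove that $\sigma=2^{-K_c}$ if $m=2$, and that $\sigma$ is within a factor $O(\kappa+1)$ of $2^{-\kappa}$ for every $m\ge2$. For fixed $m\ge 2$ and no stragglers, the cost reaches that of downloading all messages after only $(m-1)\log_2N+O(\log\log N)$ demands. For $m=1$ we find the exact cost for all parameters. The converse covers nonlinear schemes and rests on an entropic form of the finite field Kakeya theorem.

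## I. Introduction

Coded distributed computing uses redundant computation to tolerate stragglers and to reduce communication. In the linearly separable model [2], workers compute messages $W_1,\dots,W_K$ from their assigned datasets. The master wants $\mathbf F[W_1;\dots;W_K]$ for a random $K_c\times K$ demand matrix $\mathbf F$. Under the cyclic assignment, each dataset is held by $N-N_r+m$ consecutive workers. For $K=N$, the following results are known.

- **$K_c=1$.** This is gradient coding [4], [6], and the cost $N_r/m$ is achieved in [5]. Repeating that code for each row gives the *benchmark* cost $N_rK_c/m$.
- **$K_c>1$.** For $m=1$, up to $N_r$ combinations cost no more than one [2]. For $K_c\le N_r-m+1$, the lower bound $N_rK_c/(m+K_c-1)$ was proved in [3]. Huang et al. [1] match it by interference alignment. They prove decodability in some cases and check it numerically for $N\le60$.

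Later work treats assignments chosen for the demand [7], heterogeneous assignments [8], and prescribed MDS demands [9]. All of these use a single round, in which the whole demand matrix is known. Cai et al. [10] study a cache that is filled before a requested combination is known.

A master often learns its queries over time. The benchmark still works in that situation, whereas the scheme of [1] needs every row of $\mathbf F$ before the first transmission. This raises a question that, to our knowledge, has not been studied: *does the gain of joint coding require the demands to be known in advance?*

### A. Main Contributions

We study this question for random demands over a large field, with $N$ dividing $K$.

- We prove a converse under which the communication saving decays exponentially in the number of sequential demands, for $m\ge2$ and $N_r$ large. The one-round converse of [3] gives only harmonic decay.
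- We give a *sieve scheme*, which turns the master's remaining uncertainty into a smaller instance of the same problem. For $m=2$ it is optimal up to an additive term independent of $N$ and $N_r$.
- We give a *staggered scheme*, which attains the exponent of the converse for every $m\ge2$. For $m\ge3$ the sieve does not attain it.
- For $m=1$ we determine the cost exactly. The additional combinations that are free in [2] now cost one message each, until everything has been downloaded.

### B. Paper Organization

Section II describes the model and Section III states the results. Section IV proves the converse, and Sections V and VI present the schemes. Section VII concludes. The remaining proofs are in the appendices.

### C. Notation Convention

We write $[x:y]=\{x,\dots,y\}$, $[n]=[1:n]$ and $x^+=\max\{x,0\}$. Entropies are in base $q$. Unless stated otherwise, $o(\cdot)$ and "with high probability" (w.h.p.) refer to $q\to\infty$. By the Schwartz–Zippel lemma, a nonzero polynomial of bounded degree is nonzero w.h.p. at a uniformly random point.

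## II. System Model

Fix $m\in[N_r]$, and assume that $N$ divides $K$. Put
$$a=K/N,\qquad s=N-N_r,\qquad \mu=m-1,\qquad \kappa=\frac{K_c}{a\mu}\ \ (\text{for }m\ge2).$$
The messages $W_1,\dots,W_K$ are independent and uniform on $\mathbb F_q^L$. They are the rows of a matrix $\mathbf W$, which stays fixed over time. The demand matrix $\mathbf F$ is uniform on $\mathbb F_q^{K_c\times K}$ and independent of $\mathbf W$.

*Data assignment phase.* Define the *groups* $V_i=(W_i,W_{i+N},\dots,W_{i+(a-1)N})$. Indices of groups and workers are taken modulo $N$. Under the cyclic assignment, worker $n$ can compute $V_n,\dots,V_{n+s+\mu}$.

*Computing phase.* A *schedule* is a tuple $\mathbf b=(b_1,\dots,b_\tau)$ of positive integers with sum $K_c$. In round $j$, the next $b_j$ rows $\mathbf F_j$ of $\mathbf F$ are announced. Worker $n$ then sends $X_{n,j}\in\mathbb F_q^{T_{n,j}}$, an arbitrary function of its messages and of $\mathbf F_1,\dots,\mathbf F_j$. The schedule is known in advance. Workers are not told who straggled in earlier rounds.

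*Decoding phase.* In round $j$ the master hears from an arbitrary set $\mathcal A_j$ of $N_r$ workers. It must recover $\mathbf F_j\mathbf W$ from the rows announced and the symbols received so far.

*Objective.* The communication cost is
$$R=\sum_{j=1}^{\tau}\ \max_{|\mathcal A|=N_r}\ \sum_{n\in\mathcal A}\frac{T_{n,j}}L .$$
A cost is achievable if the error probability, averaged over $(\mathbf W,\mathbf F)$, vanishes as $q\to\infty$ for every sequence $\mathcal A_1,\dots,\mathcal A_\tau$. The length $L$ may be chosen freely.

Let $R^\star(\mathbf b)$ be the infimum of the achievable costs. Define
$$R^\star_{\rm seq}=R^\star(1,\dots,1),\qquad \sigma_{\rm seq}=1-\frac{R^\star_{\rm seq}}{aN_r}.$$
We call $\sigma_{\rm seq}$ the *saving*. For $N_r=N$, it is the fraction saved relative to downloading all messages.

The case $\tau=1$ is the model of [1]–[3], from which we use the following.

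**Theorem 1** ([2], [3]). *Let $\tau=1$. If $K_c\le a(N_r-\mu)$, then $R^\star\ge N_rK_c/(\mu+\lceil K_c/a\rceil)$. If $K_c=K$, then the cost $K$ is achievable, already for $m=1$.*

This lower bound applies to every schedule, since a sequential scheme can be run in one round.

## III. Main Results

### A. Bounds on the Communication Cost

**Theorem 2** (Converse).

*(a) Let $m\ge2$, and let $u,\delta\ge0$ and $p_1,\dots,p_k\ge1$ be integers. Suppose the rounds can be partitioned into consecutive stages $0,\dots,k$, with stage $0$ possibly empty, as follows. Stage $0$ has at least $au$ rows, and each stage $i\ge1$ has at least $a\mu p_i$ rows, except that the last stage may be short by $\delta$ rows. If $\ell:=(\mu+u)\prod_{i=1}^k(1+p_i)\le N_r$, then*
$$R^\star(\mathbf b)\ge aN_r-\frac{N_r(a\mu+\delta)}{\ell}.$$

*(b) Let $k_0=a$ if $m=1$, and $k_0=a\mu\lceil\log_2(N_r/\mu)\rceil$ if $m\ge2$. If $K_c\ge k_0$, then*
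$$R^\star_{\rm seq}\ge\min\{K,\ a(N_r-\mu)+K_c-k_0\}.$$

**Theorem 3** (Sieve scheme and a general bound).

*(a) If $m\ge2$ and $b_j=au_j$ with integers $u_j$, then*
$$R^\star(\mathbf b)\le aN_r\Big(1-\prod_{j=1}^\tau\frac{\mu}{\mu+u_j}\Big)+mK_c .$$

*(b) If $m\ge2$ and $K_c=ak+r$ with integers $k\ge0$ and $0\le r<a$, then*
$$R^\star_{\rm seq}\le aN_r\Big(1-\Big(1-\frac1m\Big)^k\Big(1-\frac r{am}\Big)\Big)+mK_c .$$
*The term $mK_c$ can be dropped if $N_r=N$ and $m^{\lceil K_c/a\rceil}$ divides $N$.*

*(c) For every $m$, $R^\star_{\rm seq}\le\min\{N_rK_c,\ a(N_r-1)+K_c,\ K\}$.*

**Theorem 4** (Staggered scheme). *If $m\ge2$, then*
$$R^\star_{\rm seq}\le aN_r\Big(1-\frac{2^{-\kappa}}{72(\kappa+2)}\Big)+a\mu+K_c .$$

These bounds combine as follows. The proof is in Appendix A.

**Corollary 1.**

1. *If $m=1$, then $R^\star_{\rm seq}=\min\{N_rK_c,\ a(N_r-1)+K_c,\ K\}$.*

2. *If $m=2$, $K_c=ak+r$ as above, and $N_r\ge2^{\lceil K_c/a\rceil}$, then*
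$$0\le R^\star_{\rm seq}-aN_r\Big(1-2^{-k}\Big(1-\frac r{2a}\Big)\Big)\le2K_c .$$
*The difference is zero if $N_r=N$ and $2^{\lceil K_c/a\rceil}$ divides $N$.*

3. *If $m\ge2$ and $N_r\ge\mu2^{\lfloor\kappa\rfloor}$, then*
$$\frac{2^{-\kappa}}{72(\kappa+2)}-\frac{\mu(\kappa+1)}{N_r}\le\sigma_{\rm seq}\le2^{-\lfloor\kappa\rfloor}.$$

4. *Let $m\ge2$ and $b_j=au_j$ with integers $u_j$, where $\mu$ divides $u_j$ for all $j\ge2$. Put $\theta=\prod_j\mu/(\mu+u_j)$. If $N_r\ge\mu/\theta$, then*
$$0\le R^\star(\mathbf b)-aN_r(1-\theta)\le mK_c.$$

5. *Fix $a$ and $m\ge2$, and let $N_r=N\to\infty$. The least $K_c$ with $R^\star_{\rm seq}=K$ is $a\mu\log_2N+O(\log\log N)$.*

For $\tau=1$, item 4 gives the one-round saving $1/(1+\kappa)$ of [1]. For the longer schedules that it covers, it says that the one-round savings of the batches *multiply*.

### B. Numerical Evaluations

The table lists $R/N_r$ for $K=N$ and $N_r\to\infty$.

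| $\kappa$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| One-round optimum | 0.500 | 0.667 | 0.750 | 0.800 |
| Sequential converse (attained for $m=2$) | 0.500 | 0.750 | 0.875 | 0.938 |
| Sieve scheme, $m=3$ | 0.556 | 0.802 | 0.912 | 0.961 |
| Benchmark, $m=3$ | 0.667 | 1.333 | 2.000 | 2.667 |

Here the saving of the sieve is $(1-1/m)^{\mu\kappa}$, which is at most $(4/9)^\kappa$ for $m\ge3$. The staggered scheme overtakes it only for large $\kappa$. Its role is to identify the correct exponent.

## IV. Proof of Theorem 2: Converse Bound

We first show that fresh random rows reveal essentially as much as any prescribed rows, whatever the master already knows. The proof is in Appendix B.

**Lemma 1.** *Let $\mathbf W\in\mathbb F_q^{K\times L}$ and $Y$ have any joint distribution with finite support. Let $\mathbf F'$ be a uniform $b\times K$ matrix independent of $(\mathbf W,Y)$. For every fixed $b\times K$ matrix $\mathbf G$,*
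$$H(\mathbf F'\mathbf W\mid\mathbf F',Y)\ge H(\mathbf G\mathbf W\mid Y)-\epsilon_q\,bL,$$
*where $\epsilon_q$ depends only on $q$ and tends to $0$.*

Let $X^t_{\mathcal B}$ denote the transmissions of a set $\mathcal B$ of workers in rounds $1,\dots,t$.

**Lemma 2.** *Let $\mathcal S,\mathcal J$ be sets of groups, and let rounds $t+1,\dots,t'$ contain $b$ rows. Suppose the demands of these rounds can be decoded with vanishing error from $(V_{\mathcal S},X^{t'}_{\mathcal B},\mathbf F)$. Then*
$$H(\mathbf W\mid V_{\mathcal S},X^{t'}_{\mathcal B},\mathbf F)\le H(\mathbf W\mid V_{\mathcal J},V_{\mathcal S},X^{t}_{\mathcal B},\mathbf F)+(a|\mathcal J|-b)^+L+o(L).$$

*Proof.* Let $\mathbf F'$ consist of these $b$ rows. Let $Y$ consist of $V_{\mathcal S}$, $X^t_{\mathcal B}$ and all other rows of $\mathbf F$. Transmissions do not depend on future rows, so $\mathbf F'$ is independent of $(\mathbf W,Y)$.

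Let $\mathbf G$ select $\min\{b,a|\mathcal J|\}$ messages of $V_{\mathcal J}$, padded with zero rows. By Fano's inequality and Lemma 1, the left side is at most
$$
\begin{aligned}
H(\mathbf W\mid\mathbf F'\mathbf W,\mathbf F',Y)+o(L)&=H(\mathbf W\mid Y)-H(\mathbf F'\mathbf W\mid\mathbf F',Y)+o(L)\\
&\le H(\mathbf W\mid\mathbf G\mathbf W,Y)+o(L).
\end{aligned}
$$
The unselected messages of $V_{\mathcal J}$ have entropy at most $(a|\mathcal J|-b)^+L$, which gives the claim. ∎

We now use the rows of each stage to reveal groups that separate an interval into shorter ones. The same recursion gives the logarithmic tree-depth of a path [13].

### A. Splitting an Interval

Let $\mathcal I=[x:y]$ be a nonempty interval of groups with $|\mathcal I|+\mu\le N_r$. The workers holding some group of $\mathcal I$ are $[x-s-\mu:y]$, and these indices are distinct modulo $N$. Let the last $s$ of them straggle. The others form the set
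$$\mathcal B(\mathcal I)=[x-s-\mu:y-s],\qquad|\mathcal B(\mathcal I)|=|\mathcal I|+\mu .$$
Every other responding worker uses only $V_{\mathcal I^c}$. Hence the decoding hypothesis of Lemma 2 holds with $\mathcal S=\mathcal I^c$ and $\mathcal B=\mathcal B(\mathcal I)$. Define
$$g_t(\mathcal I)=\tfrac1LH\big(V_{\mathcal I}\mid V_{\mathcal I^c},X^t_{\mathcal B(\mathcal I)},\mathbf F\big),\qquad g_t(\emptyset)=0 .$$
Since the messages are independent and uniform,
$$\sum_{n\in\mathcal B(\mathcal I)}\sum_j\frac{T_{n,j}}L\ge a|\mathcal I|-g_\tau(\mathcal I).\tag{1}$$

Let $\mathcal I_0,\dots,\mathcal I_p$ be subintervals of $\mathcal I$, in increasing order, with at least $\mu$ groups between any two nonempty ones. Let $\mathcal J$ be the rest of $\mathcal I$. We claim that
$$\tfrac1LH\big(V_{\mathcal I}\mid V_{\mathcal J},V_{\mathcal I^c},X^t_{\mathcal B(\mathcal I)},\mathbf F\big)\le\sum_{l=0}^pg_t(\mathcal I_l).\tag{2}$$

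Apply the chain rule from left to right. In the term for a nonempty $\mathcal I_l=[x_l:y_l]$, keep only the transmissions of $\mathcal B(\mathcal I_l)\subseteq\mathcal B(\mathcal I)$. These workers hold only groups in $[x_l-s-\mu:y_l+\mu]$.

The later subintervals lie in $[y_l+\mu+1:y]$, which is disjoint from that range modulo $N$. Their messages are therefore independent of all the variables in this term. Adding them to the conditioning leaves the term unchanged and turns it into $g_t(\mathcal I_l)$. This proves (2).

### B. Proof of Part (a)

Let $t_i$ be the number of rounds in stages $0,\dots,i$, and let $\ell_i=(\mu+u)\prod_{j\le i}(1+p_j)$. Put $\delta_i=0$ for $i<k$ and $\delta_k=\delta$. We show by induction, without using $\ell\le N_r$, that
$$g_{t_i}(\mathcal I)\le\delta_i+o(1)\quad\text{whenever }|\mathcal I|+\mu\le\min\{\ell_i,N_r\}.\tag{3}$$

For $i=0$ we have $|\mathcal I|\le u$, and (3) follows from Lemma 2 with $\mathcal J=\mathcal I$.

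For $i\ge1$, cut $\mathcal I$ from the left, alternately into pieces of length $\ell_{i-1}-\mu$ and separators of length $\mu$, until it is exhausted. Since $|\mathcal I|\le(p_i+1)\ell_{i-1}-\mu$, at most $p_i$ separators occur. Apply Lemma 2 to stage $i$, with $\mathcal J$ the union of the separators, and then apply (2). This gives
$$g_{t_i}(\mathcal I)\le\delta_i+\sum_lg_{t_{i-1}}(\mathcal I_l)+o(1)\le\delta_i+o(1).$$

Now sum (1) over the $N$ intervals of length $\ell-\mu$. (If $\ell=\mu$, there is nothing to prove.) Each worker is counted $\ell$ times, so
$$\sum_{n,j}\frac{T_{n,j}}L\ge\frac N\ell\,(a\ell-a\mu-\delta)-o(1).$$
The cost $R$ is at least $N_r/N$ times the left side, which proves (a).

### C. Proof of Part (b)

Take $|\mathcal I|=N_r-\mu$. We first show that $g_{k_0}(\mathcal I)=o(1)$. For $m\ge2$, this is (3) for the first $k_0$ rounds, with $u=\delta=0$ and all $p_i=1$. For $m=1$, Lemma 2 gives $g_a(\{i\})=o(1)$ for each group $i$, and we apply (2) with singletons and $\mathcal J=\emptyset$.

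The set $\mathcal B=\mathcal B(\mathcal I)$ has exactly $N_r$ workers, so Lemma 2 also applies with $\mathcal S=\emptyset$. Use it for the last $K_c-k_0$ rounds with $\mathcal J=\mathcal I^c$:
$$H(\mathbf W\mid X^{K_c}_{\mathcal B},\mathbf F)\le\big(a(s+\mu)-(K_c-k_0)\big)^+L+o(L).$$
The left side is at least $(K-R)L$, which proves (b). ∎

## V. Proof of Theorem 3: The Sieve Scheme

**Example 1** ($K=N=N_r=4$, $m=K_c=2$). Suppose the first demand is $W_1+W_2+W_3+W_4$. Worker 1 sends $W_1+W_2$, and worker 3 sends $W_3+W_4$.

The master's remaining uncertainty is now described by $(W_2,W_3)$, and worker 2 holds both. Any second demand therefore costs one message. For instance,
$$W_1+2W_2+3W_3+4W_4=(W_1+W_2)+4(W_3+W_4)+(W_2-W_3).$$
The total cost is $3$, which is optimal for random demands by Theorem 2. The benchmark costs $4$, and the one-round scheme of [1] costs $8/3$. □

### A. Preliminaries

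We design the schemes for a *reduced system* without stragglers, in which worker $v\in[N]$ holds $V_v,\dots,V_{v+\mu}$. The next lemma restores the stragglers. It is proved in Appendix C, together with Theorem 3(c).

**Lemma 3.** *If a linear scheme for the reduced system has cost $R_0$ under schedule $\mathbf b$, then $R^\star(\mathbf b)\le\frac{N_r}NR_0+K_c$.*

A worker *sees* a linear combination if it is the sum of a combination of that worker's messages and a combination of downloaded symbols. The worker can then *deliver* it by sending the first summand. This requires only the coefficients of the earlier downloads, not their values.

Call a matrix *MDS* if all its maximal minors are nonzero. A uniformly random matrix is MDS w.h.p. We use a standard property of such matrices.

**Lemma 4.** *Let $\mathbf A$ be a $cu\times c(\mu+u)$ MDS matrix, with columns divided into consecutive blocks of width $c$.*

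*(i) The vectors of its row space that vanish on $u-1$ given blocks form a $c$-dimensional space, which projects bijectively onto each other block.*

*(ii) Its row space has a basis in which each vector is supported on $m$ consecutive blocks.*

*Proof.* The row space projects bijectively onto any $u$ blocks, which gives (i). For $i\in[u]$, take a basis of the subspace vanishing outside blocks $[i:i+\mu]$. By (i), these bases together form a block triangular matrix with invertible diagonal blocks. This gives (ii). ∎

### B. One Step of the Sieve

We maintain blocks $U_1,\dots,U_P$, each consisting of $a$ linear combinations of the messages, with two properties.

- **(S1)** The entries of the blocks and the downloaded combinations together form a basis of all linear combinations.
- **(S2)** Any run of at most $m$ consecutive blocks is seen by a single worker.

Initially $P=N$ and $U_i=V_i$. By (S1), the cost so far is always $K-aP$.

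Suppose $au$ new rows arrive. Modulo the download, the new demand is $\sum_i\mathbf A_iU_i$. By (S1), the matrices $\mathbf A_i$ are independent and uniform given the past.

Divide the blocks into runs of $\mu+u$, and deliver the leftover blocks in full. Consider one run, relabeled $U_1,\dots,U_{\mu+u}$. The matrix $\mathbf A=[\mathbf A_1,\dots,\mathbf A_{\mu+u}]$ is MDS w.h.p. By Lemma 4(ii) and (S2), the contribution of this run can be delivered at cost $au$. The master adds up the contributions. A similar partition of the columns is used for a single round in [7].

It remains to restore (S1) and (S2). For $i\in[\mu]$, take a basis of the subspace of the row space of $\mathbf A$ that vanishes on blocks $[i+1:i+u-1]$. Write it as $[\mathbf C_{i,1},\dots,\mathbf C_{i,\mu+u}]$, and define
$$U_i'=\sum_{l\le i}\mathbf C_{i,l}U_l\ \equiv\ -\sum_{l\ge i+u}\mathbf C_{i,l}U_l ,\tag{4}$$
where $\equiv$ means equality modulo the new download. Replace the run by $U'_1,\dots,U'_\mu$.

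Since $\mathbf A$ is MDS, the new download and $U_1,\dots,U_\mu$ form a basis for the run. Each $\mathbf C_{i,i}$ is invertible by Lemma 4(i), so the same holds with $U'_1,\dots,U'_\mu$. Thus (S1) is preserved.

By (4), the first $i$ new blocks of a run are determined by its first $i$ old blocks. Given the download, the last $i$ new blocks are determined by the last $i$ old blocks.

Now take at most $m$ consecutive new blocks. If they lie in one run, its first $\mu$ old blocks determine them. Otherwise they are a suffix of one run followed by a prefix of the next, and the same number of consecutive old blocks determines them. Thus (S2) is preserved.

The new number of blocks is
$$P'=\mu\Big\lfloor\frac P{\mu+u}\Big\rfloor\ge\frac{\mu}{\mu+u}P-\mu.\tag{5}$$

### C. Communication Cost

For part (a), apply one step per round. By (5) and $a\tau\le K_c$,
$$R_0\le K\Big(1-\prod_j\frac\mu{\mu+u_j}\Big)+\mu K_c.$$
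Lemma 3 completes the proof.

For part (b), take $u=1$. A single worker then sees a whole run, so it can deliver the $a$ rows of a step one at a time, as they arrive. Leftover blocks are delivered with the first row of the step. After $k$ steps, $P\ge N(1-1/m)^k-\mu k$.

Each of the last $r$ rows costs $\lceil P/m\rceil$ by (S2). Hence
$$R_0\le K-aP+r\lceil P/m\rceil\le K\Big(1-\Big(1-\frac1m\Big)^k\Big(1-\frac r{am}\Big)\Big)+\mu K_c,$$
and Lemma 3 applies again. If $m^{\lceil K_c/a\rceil}$ divides $N$, no rounding occurs. If also $N_r=N$, Lemma 3 is not needed, so there is no additive term. ∎

## VI. Proof of Theorem 4: The Staggered Scheme

To match the converse, the undownloaded dimension should halve only once in about $a\mu$ rounds. So two neighboring pieces of dimension $a\mu$ should together cost about one message per demand. For $m\ge3$, no worker can see both pieces in full.

We overcome this by running $p$ copies of the problem whose boundaries between the two pieces are staggered. A telescoping sum then serves all $p$ copies with $p+1$ transmissions. We work in the reduced system.

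### A. Layout

Set
$$k=\lceil\kappa\rceil+1,\qquad p_j=kj(j+1)\ \ (j\in[k]),\qquad h=\prod_{j=1}^kp_j,$$
$$\Delta_0=a\mu h,\qquad\Delta_j=\Delta_{j-1}(1-1/p_j).$$
Each $\Delta_{j-1}/p_j$ is an integer. Since $\sum_j1/p_j<1/k$ and $k\ge2$,
$$\Delta_k\ge(1-1/k)\Delta_0\ge\Delta_0/2,\qquad\sum_{j=1}^k\Delta_{j-1}\ge(k-1)\Delta_0\ge K_ch.\tag{6}$$

Split each message into $h^2$ sub-messages, arranged in $h$ *layers* of $h$ each. Index the layers by $\mathbf i=(i_1,\dots,i_k)\in\prod_j[p_j]$. In each layer the demand matrix is $\mathbf F\otimes\mathbf I_h$. We call its $K_ch$ rows *sub-rows* and process them in order of arrival.

A *cell* consists of $\mu$ consecutive groups, so some worker holds all of it. A *station* consists of $k$ consecutive cells. A *segment* consists of stations $1,\dots,2^k$ separated by gaps. If $v$ is an odd multiple of $2^{j-1}$, the gap between stations $v$ and $v+1$ has *level* $j$ and consists of $p_j-1$ cells.

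Since $\sum_{j\ge1}j(j+1)2^{-j}=8$, a segment has at most $9k2^k$ cells. Place $\lfloor N/(9k2^k\mu)\rfloor$ disjoint segments, and download all other groups in full. It suffices to describe how the master obtains the contribution of one segment to each demand.

In layer $\mathbf i$, attach the first $i_j-1$ cells of each level-$j$ gap to the station on its left, and the other cells to the station on its right. Station $v$ with its attached cells forms the *region* $(v,\mathbf i)$.

### B. Virtual Demands

The following download is made at the start of round 1.

Suppose region $(v,\mathbf i)$ has $\ell$ groups, and let $\mathbf w$ be the vector of its $\ell ah$ sub-messages. Draw a uniform $\ell ah\times\Delta_0$ matrix $\mathbf Q_{v,\mathbf i}$, independently for all regions. W.h.p. it is MDS. By MDS duality, so is any matrix whose rows form a basis of its left kernel.

By Lemma 4(ii) with $c=ah$, the master can download all combinations of $\mathbf w$ in this left kernel, using $\ell ah-\Delta_0$ sub-messages. Afterwards,
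$$\mathbf w\equiv\mathbf Q_{v,\mathbf i}U_{v,\mathbf i}$$
modulo the download, where $U_{v,\mathbf i}$ is a vector of $\Delta_0$ combinations of $\mathbf w$. The rows of $\mathbf Q_{v,\mathbf i}$ belonging to any one cell form an invertible matrix. Hence a worker holding any cell of the region sees $U_{v,\mathbf i}$.

Modulo the download, the segment's contribution in layer $\mathbf i$ is now $\sum_v\mathbf A_{v,\mathbf i}U_{v,\mathbf i}$. Here $\mathbf A_{v,\mathbf i}$ is the restriction of $\mathbf F\otimes\mathbf I_h$ to the region, multiplied by $\mathbf Q_{v,\mathbf i}$.

A station contains $ka\mu\ge K_c$ messages, so w.h.p. all these restrictions have full row rank. Given such an $\mathbf F$, the matrices $\mathbf A_{v,\mathbf i}$ are independent and uniform. Each of their rows is known as soon as the corresponding row of $\mathbf F$ is announced.

### C. Telescoping Transmissions

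For $j=1,\dots,k$, the gaps of level $j$ serve the next $\Delta_{j-1}$ sub-rows. We stop when the sub-rows run out. By (6), all of them are served.

A *$j$-cluster* consists of the vectors $U_{v,\mathbf i}$ for which $v$ lies in a given run $[2^j\alpha+1:2^j(\alpha+1)]$ and $(i_{j+1},\dots,i_k)$ is fixed. We show that the following holds w.h.p. once level $j$ is complete.

> **(P$_j$)** Fix any $j$-cluster and any station $v$ of it. The whole cluster is linearly determined by the combinations of its vectors delivered at levels $1,\dots,j$, together with the first $\Delta_j$ entries of each of its vectors at station $v$.

Property (P$_0$) is trivial. Assume (P$_{j-1}$).

*Transmission.* Consider a run of $2^j$ stations as above. Its halves $\mathcal L$ and $\mathcal R$ are separated by a level-$j$ gap. Number the cells of this gap $1,\dots,p_j-1$. Let cells $0$ and $p_j$ be the station cells immediately to its left and right.

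Fix a sub-row and all coordinates of $\mathbf i$ except $i_j$. Let $\lambda_i$ and $\rho_i$ be the contributions of $\mathcal L$ and $\mathcal R$ to this sub-row of $\sum_v\mathbf A_{v,\mathbf i}U_{v,\mathbf i}$ when $i_j=i$.

In every layer with $i_j>c$, cell $c$ belongs to the region of the last station of $\mathcal L$. In every layer with $i_j\le c$, it belongs to the region of the first station of $\mathcal R$. By (P$_{j-1}$), a worker holding cell $c$ therefore sees $\lambda_i$ for $i>c$ and $\rho_i$ for $i\le c$. It delivers
$$x_c=\sum_{i\le c}\rho_i-\sum_{i>c}\lambda_i,\qquad c=0,\dots,p_j.\tag{7}$$

*Decoding.* The master computes $x_i-x_{i-1}=\lambda_i+\rho_i$ and sums over the runs. This answers the sub-row in every layer.

*Proof of (P$_j$).* Fix a $j$-cluster and a station $v$ of it. Property (P$_j$) says that a certain matrix has full column rank. Given the earlier levels, its entries are affine functions of the fresh uniform coefficients used at level $j$. It thus suffices to find one value of these coefficients for which the kernel is zero.

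Suppose $v\in\mathcal L$, and pick $v'\in\mathcal R$. Divide the $\Delta_{j-1}$ sub-rows of level $j$ into $p_j$ parts, each of size $\Delta_{j-1}-\Delta_j$. In layer $\mathbf i$, choose the coefficients as follows.

- At station $v$, the sub-rows of part $i_j$ select entries $\Delta_j+1,\dots,\Delta_{j-1}$ of $U_{v,\mathbf i}$.
- At station $v'$, the sub-rows select entries $1,\dots,\Delta_{j-1}$ of $U_{v',\mathbf i}$.
- All other coefficients are zero.

Take an element of the kernel. All delivered combinations vanish on it, and so do its first $\Delta_j$ entries at $v$ in each layer of the cluster.

Different values of $i_j$ use disjoint parts. Hence the equations $x_0=0$ force entries $\Delta_j+1,\dots,\Delta_{j-1}$ at $v$ to vanish as well. By (P$_{j-1}$), the element vanishes on $\mathcal L$.

Then all $\lambda_i$ are zero, and by (7) so are all $\rho_i$. The first $\Delta_{j-1}$ entries at $v'$ therefore vanish. By (P$_{j-1}$), the element also vanishes on $\mathcal R$. The case $v\in\mathcal R$ is symmetric, with $x_{p_j}$ in place of $x_0$.

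Finally, the matrices $\mathbf Q_{v,\mathbf i}$ are independent of $(\mathbf W,\mathbf F)$. Some fixed choice of them therefore has vanishing error probability.

### D. Communication Cost

In each segment, the virtual demands cost $h2^k\Delta_0$ sub-messages less than a full download. By (7), level $j$ costs at most
$$2^{k-j}\cdot\Delta_{j-1}\cdot\frac h{p_j}\cdot(p_j+1)=h\big(2^{k-j+1}\Delta_{j-1}-2^{k-j}\Delta_j\big)$$
sub-messages. Summing over $j$, each segment saves at least $h\Delta_k$ sub-messages. By (6), this is at least $a\mu/2$ messages. Therefore
$$R_0\le K-\frac K{18k2^k}+a\mu .$$
Since $k<\kappa+2$, we have $18k2^k\le72(\kappa+2)2^\kappa$. Lemma 3 completes the proof. ∎

## VII. Conclusion

Under the cyclic assignment with random demands, part of the gain of joint coding survives when the demands arrive one at a time. For $m\ge2$ and $N_r\to\infty$, however, the saving decays as $2^{-\kappa}$, up to a factor $O(\kappa+1)$, instead of as $1/(1+\kappa)$.

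We determined the cost exactly for $m=1$, and within $2K_c$ for $m=2$ once $N_r\ge2^{\lceil K_c/a\rceil}$. For $m\ge3$ we determined the exponent, but the exact cost remains open. So does the effect of telling the workers who straggled.

## Appendix A: Proof of Corollary 1

1. The upper bound is Theorem 3(c). The lower bound is Theorem 1 for $K_c\le a$, and Theorem 2(b) for $K_c\ge a$.

2. Use Theorem 3(b). In Theorem 2(a), take $u=0$, followed by $\lceil K_c/a\rceil$ stages with $p_i=1$, and $\delta=a\lceil K_c/a\rceil-K_c$.

3. Use Theorem 4. In Theorem 2(a), take $u=\delta=0$, followed by $\lfloor\kappa\rfloor$ stages with $p_i=1$.

4. Use Theorem 3(a). In Theorem 2(a), make each round a stage, with $u=u_1$, $p_i=u_{i+1}/\mu$ and $\delta=0$. Then $\ell=\mu/\theta$.

5. By Theorems 2(b) and 3(c), $R^\star_{\rm seq}=K$ once $K_c\ge k_0+a\mu$. By Theorem 4, $R^\star_{\rm seq}<K$ as long as $N>72\mu(\kappa+1)(\kappa+2)2^\kappa$. ∎

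## Appendix B: Proof of Lemma 1

Green and Ruzsa [12, Theorem 1.3] derived an entropy inequality for the best slope over a prime field from the finite field Kakeya bound. We need a version for a random slope over any finite field. We follow their tensor-power approach, together with the method of multiplicities of Dvir, Kopparty, Saraf and Sudan [11].

We use three facts about polynomials in $n$ variables over $\mathbb F_q$ [11, Proposition 10, Lemma 5, Corollary 7, Lemma 8].

- **(M1)** If $\binom{e+n-1}{n}|\mathcal K|<\binom{d+n}{n}$, some nonzero polynomial of degree at most $d$ has multiplicity at least $e$ at every point of $\mathcal K\subseteq\mathbb F_q^n$.
- **(M2)** A Hasse derivative of order $i$ lowers multiplicities by at most $i$. Substituting $\mathbf y+x\mathbf z$, with $x$ a single variable, does not lower them.
- **(M3)** The multiplicities of a nonzero polynomial of degree at most $d$ sum to at most $dq^{n-1}$ over $\mathbb F_q^n$.

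**Step 1: a bound for sets.** Let $\emptyset\neq\Lambda\subseteq\mathbb F_q$ and $\mathcal K\subseteq\mathbb F_q^n$. Suppose that for every $\mathbf y\in\mathbb F_q^n$ there is a $\mathbf z$, possibly zero, with $\mathbf y+x\mathbf z\in\mathcal K$ for all $x\in\Lambda$. Then
$$|\mathcal K|\ge(|\Lambda|/2)^n.\tag{8}$$

Suppose not. For large $e$, (M1) gives a nonzero polynomial of degree less than $e|\Lambda|$ with multiplicity at least $2e$ on $\mathcal K$. Substitute $\mathbf y+x\mathbf z$ into any of its Hasse derivatives of order less than $e$.

By (M2), the result has more than $e|\Lambda|$ zeros, counted with multiplicity. It is therefore identically zero, and in particular zero at $x=0$. So the polynomial has multiplicity at least $e$ at every $\mathbf y$, which contradicts (M3).

**Step 2: a bound for entropies.** Let $\xi,\zeta$ be any random vectors in $\mathbb F_q^n$. Put $\eta=1/\log_2q$ and
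$$\Lambda=\{x:H(\xi+x\zeta)<H(\xi)-n\log_q(2/\eta)\}.$$
We claim that $|\Lambda|<\eta q$. Suppose otherwise, and let $H^*=\max_{x\in\Lambda}H(\xi+x\zeta)$.

Take $t$ independent copies $(\xi^t,\zeta^t)$. In this step $o(1)$ refers to $t\to\infty$ with $q$ fixed. Let $\mathcal K$ be the union over $x\in\Lambda$ of the typical sets of $\xi^t+x\zeta^t$. Then $|\mathcal K|\le q^{t(H^*+o(1))}$.

Let $\mathcal Y$ be the set of $\mathbf y$ for which some $\mathbf z$ satisfies $\mathbf y+x\mathbf z\in\mathcal K$ for all $x\in\Lambda$. It contains $\xi^t$ with probability tending to one, so $|\mathcal Y|\ge q^{t(H(\xi)-o(1))}$.

By the union bound, $\lceil(1+nt\ln q)q^{nt}/|\mathcal Y|\rceil$ random translates of $\mathcal Y$ cover $\mathbb F_q^{nt}$ with positive probability. For such a cover, the union of the same translates of $\mathcal K$ satisfies the hypothesis of Step 1. By (8),
$$(\eta q/2)^{nt}\le q^{t(n-H(\xi)+H^*+o(1))}.$$
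Hence $H^*\ge H(\xi)-n\log_q(2/\eta)$, contradicting the definition of $\Lambda$.

Since $H(\xi)\le n$ and $|\Lambda|/(q-1)\le2\eta$, we obtain
$$\frac1{q-1}\sum_{x\ne0}H(\xi+x\zeta)\ge H(\xi)-n\epsilon_q,\qquad\epsilon_q=\log_q(2/\eta)+2\eta.\tag{9}$$
Note that $\epsilon_q\to0$ as $q\to\infty$.

**Step 3: random matrices.** For each $x\ne0$, the matrix $\mathbf G+x\mathbf F'$ is uniform and independent of $(\mathbf W,Y)$. Thus
$$H(\mathbf F'\mathbf W\mid\mathbf F',Y)=H(\mathbf G\mathbf W+x\mathbf F'\mathbf W\mid\mathbf F',Y).$$
Average over $x\ne0$. Conditionally on $(\mathbf F',Y)$, apply (9) with $\xi=\mathbf G\mathbf W$, $\zeta=\mathbf F'\mathbf W$ and $n=bL$. This proves the lemma. ∎

## Appendix C: Proofs of Lemma 3 and Theorem 3(c)

*Proof of Lemma 3.* Split each message into $N$ parts, and apply the $N$ cyclic shifts of the reduced scheme to them. In each round $j$, all reduced workers then send words $Y_{v,j}$ of equal length. Each of them sends $R_0L/N$ symbols in total. Worker $n$ of the original system can compute $Y_{n,j},\dots,Y_{n+s,j}$. Its transmission in round $j$ has two parts.

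*First part.* We use a Reed–Solomon gradient code, as in [6]. Choose distinct $z_1,\dots,z_N\in\mathbb F_q$, and put
$$\pi_v(z)=\prod_{n\notin[v-s:v]}(z-z_n),\qquad Z_j(z)=\sum_v\pi_v(z)Y_{v,j}.$$
Each $\pi_v$ is monic of degree $N_r-1$, and $\pi_v(z_n)\ne0$ exactly when $v\in[n:n+s]$. Worker $n$ sends $Z_j(z_n)$. From any $N_r$ answers, the master recovers the polynomial $Z_j$.

Given $Y_{n,j},\dots,Y_{n+s,j}$, the value $Z_j(z_{n+1})$ determines $Y_{n+s+1,j}$. Continuing around the cycle determines all $Y_{v,j}$. Hence, relative to the recovered polynomials, every worker sees every $Y_{v,i}$ with $i\le j$.

*Second part.* The demand $\mathbf F_j\mathbf W$ is w.h.p. a linear function of these words, so every worker sees it. Encode it with an $[N,N_r]$ MDS code into pieces of $b_jL/N_r$ symbols, and let worker $n$ deliver piece $n$. Any $N_r$ pieces suffice.

The first parts cost $N_rR_0/N$ in total, and the second parts cost $K_c$. ∎

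*Proof of Theorem 3(c).* In each round $j\le a$, let $Y_{v,j}$ be the contribution of $V_v$ to the demand, and send only the first part. The demand $\sum_vY_{v,j}$ is the coefficient of $z^{N_r-1}$ in $Z_j$. Each such round costs $N_r$.

After $a$ rounds, $Y_{v,1},\dots,Y_{v,a}$ determine $V_v$ w.h.p. Every later round therefore needs only the second part, at cost $1$. The total is $\min\{N_rK_c,\ a(N_r-1)+K_c\}$.

To achieve cost $K$, fix an invertible demand matrix for which the one-round scheme in Theorem 1 has vanishing error. Run that scheme in round 1, so that the master learns all messages. ∎
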